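# SHORT PROOFS FOR BATCH DIVERSITY UNDER DISTORTION CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A batch selected from a large pool of model responses can be nearly as diverse as any batch on the support of the model. Anonymous (2026) proves this under every Wasserstein distortion bound, after computing the maximum diversity without the support constraint. We give a simpler proof of the finite-pool theorem and recover the formula for the maximum along the way. Both theorems keep their original hypotheses and conclusions. At zero distortion, we sort the pool into groups at least as large as the batch and sample within groups. At positive distortion, we round each coordinate to the nearest unused pool point. The convergence argument needs no optimizer and no separate treatment of pool sizes that the batch size does not divide.

## 1 INTRODUCTION

A diverse batch can be obtained by generating many responses and returning a few. Anonymous (2026) measures the diversity of such a batch by pairwise squared distances, and its distortion by a Wasserstein distance to the model distribution. That paper, called the source below, has two theorems. Theorem 2.3 gives the maximum diversity under a distortion bound. Theorem 2.5 builds on it and shows that selection from a pool controls distortion and is asymptotically optimal. We regard Theorem 2.5 as the main theorem, since the guarantees for the source's two algorithms rest on it. We prove both theorems and keep their numbers.

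Several studies concern dependent samples with prescribed marginals. Arithmetic sampling couples language model responses without changing their individual distributions (Vilnis et al., 2023), and Sato (2026) increases its diversity by reordering the vocabulary. Complete mixability asks when identically distributed variables can have a constant sum (Wang & Wang, 2011). Koike et al. (2022) relate constant sums to variance minimization and repulsive transport costs.

Other studies concern selection from a finite list. Balanced sampling seeks subsets whose estimated totals match those of the population (Deville & Tillé, 2004), and Hasler et al. (2026) search for the most balanced design. Prada-Corral et al. (2026) bound the error of a finite-pool approximation to a determinantal point process. These works address different questions, and we know of no proof of either theorem outside the source.

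Several of our tools come from earlier work. Applying transport kernels to the coordinates of a coupling is the shadow construction of Eckstein & Nutz (2022), which the source also uses. From the source we take the centered norm of a batch, the extremal dilation, nearest-point approximation, mixing with a zero-distortion batch, and the argument for Theorem 2.5(a). Forming groups of a minimum size is known in data privacy as microaggregation (Domingo-Ferrer & Mateo-Sanz, 2002). Wei et al. (2017) resample within such groups to preserve a distribution.

This paper makes three contributions. (i) We prove Theorem 2.5(b) with two direct constructions, each valid for every large pool size. (ii) We show that the convergence is deterministic. It holds at all distortion bounds along any sequence in the support whose empirical measures converge in $W_2$ to the model distribution. (iii) We derive Theorem 2.3 from a Lipschitz inequality that also serves in (i), so neither theorem depends on the other.

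## 2 TWO THEOREMS ON BATCH DIVERSITY

We recall the definitions, then state the formula for the maximum and the finite-pool theorem. All definitions and both theorems are due to the source. Complete proofs are in Appendix A.

**Setting.** The batch size is $B\ge2$, and $c_B=B/(B-1)$. All probability measures on Euclidean spaces are Borel and have finite second moment. We write $|\cdot|$ for the Euclidean norm, $\mathcal L$ for the law of a random variable, and $W_2$ for the 2-Wasserstein distance. A measure $P$ on $\mathbb R^d$ has mean $m_P$ and variance $s_P^2=\int|y-m_P|^2\,dP(y)$.

The feature vector of one model response has law $P_0$ on $\mathbb R^d$, with mean $m_0$, variance $s_0^2>0$, and support $E$. A law $\Pi$ on $(\mathbb R^d)^B$ has marginals $\Pi_j$ and average marginal $\bar\Pi=B^{-1}\sum_j\Pi_j$. For $X\sim\Pi$, let $\bar X=B^{-1}\sum_jX_j$.

**Definition 2.1.** A law $\Pi$ has *distortion* and *diversity*
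$$D(\Pi)=\frac{W_2(\bar\Pi,P_0)}{s_0},\qquad \mathrm{Div}(\Pi)=\frac{\sum_{i<j}\mathbb E_\Pi|X_i-X_j|^2}{s_0^2B(B-1)}.$$

**Definition 2.2.** The least variance of the batch mean is
$$M_B(P_0)=\inf\{\mathbb E_\Pi|\bar X-m_0|^2:\ \Pi_1=\dots=\Pi_B=P_0\}.$$

**Theorem 2.3.** *Let $\rho\ge0$. Then*
$$\sup_{D(\Pi)\le\rho}\mathrm{Div}(\Pi)=c_B\left(\sqrt{1-\frac{M_B(P_0)}{s_0^2}}+\rho\right)^2, \tag{1}$$
*and some $\Pi$ with $D(\Pi)=\rho$ has this diversity.*

**Finite pools.** A pool is a list $x\in(\mathbb R^d)^N$ with $N\ge B$, possibly with repeated entries. Its empirical measure is $P_x$, and $s_x=s_{P_x}$. Given a distribution $q$ on the $B$-element subsets of $\{1,\dots,N\}$, draw a subset from $q$ and list the corresponding entries of $x$ in uniformly random order. Call the resulting law $\Pi_{x,q}$. Let $\mathrm{Div}_x$ be $\mathrm{Div}$ with $s_x$ in place of $s_0$, and let $\mathrm{Div}_x=0$ if $s_x=0$.

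**Definition 2.4.** The optimal diversities on the support and on a pool are
$$\mathrm{Div}^\star_E(\rho)=\sup\{\mathrm{Div}(\Pi):D(\Pi)\le\rho,\ \Pi(E^B)=1\},$$
$$\mathrm{Div}^\star_x(\eta)=\max\{\mathrm{Div}_x(\Pi_{x,q}):W_2(\bar\Pi_{x,q},P_x)\le\eta s_x\}.$$

The second line maximizes a linear function of $q$ over a nonempty compact set.

Let $\xi_1,\xi_2,\dots$ be independent with law $P_0$, and put $x_N=(\xi_1,\dots,\xi_N)$. A Borel selection rule $x\mapsto q_x$ returns a batch with law $\Pi_N=\mathbb E[\Pi_{x_N,q_{x_N}}]$. Put $\eta_N(\rho)=\rho/\sqrt{1-1/N}$.

**Theorem 2.5.** *Let $\rho\ge0$.*

*(a) If $W_2(\bar\Pi_{x_N,q_{x_N}},P_{x_N})\le\eta_N(\rho)s_{x_N}$ almost surely, then $D(\Pi_N)\le\rho$.*

*(b) With probability one,*
$$\lim_{N\to\infty}\mathrm{Div}^\star_{x_N}(\eta_N(\rho))=\mathrm{Div}^\star_E(\rho). \tag{2}$$

Our proof of (b) uses only two properties of the sample:
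$$\xi_i\in E\ \text{ for every } i,\qquad W_2(P_{x_N},P_0)\to0. \tag{3}$$
Every sequence satisfying (3) therefore satisfies (2) for all $\rho\ge0$.

## 3 METHOD

The difficulty in Theorem 2.5(b) is to imitate a given batch with $B$ distinct pool indices while respecting the distortion bound. We describe one construction for zero distortion and one for positive distortion. The distance from a point to its $B$-th nearest pool entry controls the error of both.

### 3.1 ZERO DISTORTION

At $\rho=0$, the average marginal must equal the empirical measure exactly. This is easy to arrange when every value in the pool occurs at least $B$ times. A batch can then request any values, and each request can be served by a different copy chosen uniformly.

A large pool is close to a pool of this kind. Label each entry by its nearest point in a fixed finite subset of $E$. Eventually every label occurs at least $B$ times. We choose a diverse batch of labels with the pool's own label frequencies, then draw distinct entries carrying those labels. Every index is selected with probability $B/N$, whether or not $B$ divides $N$.

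### 3.2 POSITIVE DISTORTION

At $\rho>0$, replace each coordinate in turn by the nearest pool entry whose index is still unused. Fewer than $B$ indices are unavailable at each step, so one of the $B$ nearest entries is always free. The resulting batch may exceed the distortion bound by a factor tending to one. Mixing with a zero-distortion batch removes the excess and divides the square root of the diversity by at most the same factor.

**Relation to the original proof.** The source splits the sample into $B$ residue classes and draws one coordinate from each. Table 1 lists the steps of that proof and their replacements.

| Step in the source's proof of Theorem 2.5(b) | This paper |
|---|---|
| Concavity and continuity of the population value (its Lemma A.5) | The mixing inequality (8) |
| Convergence and density of each of $B$ subsamples | Convergence of the whole sample only |
| Zero distortion for $B\mid N$, from an optimizer and $B$ optimal couplings | Sampling within groups |
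| Positive distortion for $B\mid N$, with an auxiliary mixing limit | Nearest unused entry |
| A correcting design for other $N$ at zero distortion | Not needed |
| A second approximation for other $N$ at positive distortion | Not needed |
| Passage from a fixed $\eta$ to $\eta_N(\rho)$ | Not needed |

Table 1: The two proofs of finite-pool convergence.

## 4 CONCLUSION

The largest centered norm of a batch is a 1-Lipschitz function of its average marginal. Together with a dilation, this gives the maximum diversity at every distortion bound. Together with sampling within groups, it gives finite-pool convergence at zero distortion. Greedy rounding and mixing give convergence at positive distortion.

## 5 LIMITATIONS AND FUTURE WORK

The substantial simplification concerns Theorem 2.5(b). The proof of Theorem 2.3 is shorter than the original and uses no optimal $W_2$ coupling, but its geometric idea is that of the source. Theorem 2.5(a) already had a short proof, which we include for completeness.

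We give no convergence rate in $N$. Inequalities (7), (9), and (10) could be a starting point for rates under further assumptions on $P_0$.

## AI USE STATEMENT

An AI system developed the arguments and wrote this paper. The proofs have not been checked by a proof assistant.

## A PROOFS FOR SECTION 2

No result of the source is assumed. Besides disintegration, Prokhorov's theorem, and the fact that $W_2$ is a metric, we use two standard facts. The original proofs use all of these as well.

- **Convexity.** Random probability measures $\mu,\nu$ satisfy $W_2(\mathbb E\mu,\mathbb E\nu)^2\le\mathbb E[W_2(\mu,\nu)^2]$ (Villani, 2009, Theorem 4.8).
- **Empirical convergence.** Convergence in $W_2$ is equivalent to weak convergence together with convergence of second moments (Villani, 2009, Theorem 6.9). Empirical measures of an i.i.d. sample converge weakly almost surely (Varadarajan, 1958). With the strong law of large numbers, this gives (3) almost surely.

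A *batch* is a square-integrable random vector $X=(X_1,\dots,X_B)$ in $(\mathbb R^d)^B$. We enlarge the probability space whenever further randomness is needed. Put
$$\mu_X=\frac1B\sum_j\mathcal L(X_j),\qquad \|X\|^2=\frac1B\sum_j\mathbb E|X_j|^2,\qquad CX=(X_j-\bar X)_{j\le B},\qquad R(X)=\|CX\|.$$
The map $C$ is an orthogonal projection, and the average of the laws of $(X_j,Z_j)$ couples $\mu_X$ with $\mu_Z$. Hence
$$|R(X)-R(Z)|\le\|X-Z\|,\qquad W_2(\mu_X,\mu_Z)\le\|X-Z\|. \tag{4}$$
Expanding squares gives
$$R(X)^2=\frac1{B^2}\sum_{i<j}\mathbb E|X_i-X_j|^2,\qquad\text{so}\qquad \mathrm{Div}(\mathcal L(X))=\frac{c_BR(X)^2}{s_0^2}. \tag{5}$$
Define $G(P)=\sup\{R(X):\mu_X=P\}$. This is finite because $R(X)^2\le\|X\|^2=\int|y|^2\,dP$.

**Lemma A.1.** *All $P$ and $Q$ satisfy $G(P)\le G(Q)+W_2(P,Q)$.*

*Proof of Lemma A.1.* Take a batch $X$ with $\mu_X=P$ and any coupling $\gamma(dy,dz)=P(dy)K(y,dz)$ of $P$ and $Q$. Given $X$, draw each $Z_j$ from $K(X_j,\cdot)$. The laws of $(X_j,Z_j)$ average to $\gamma$, so $\mu_Z=Q$ and
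$$R(X)\le R(Z)+\|X-Z\|\le G(Q)+\Big(\int|y-z|^2\,d\gamma\Big)^{1/2}.$$
Take the infimum over $\gamma$ and the supremum over $X$. □

*Proof of Theorem 2.3.* Put $g=G(P_0)$ and $r=\rho s_0$. If $\mu_X=P_0$, then $R(X)^2=s_0^2-\mathbb E|\bar X-m_0|^2$ by Pythagoras. A uniformly random reordering of $X$ preserves $\bar X$ and makes every marginal equal to $P_0$. Therefore
$$g^2=s_0^2-M_B(P_0),$$
and independent coordinates show that $g>0$. The infimum $M_B(P_0)$ is attained, since the laws with all marginals $P_0$ form a tight, weakly closed set and the objective is weakly lower semicontinuous. So we may fix $X$ with $\mu_X=P_0$ and $R(X)=g$.

By Lemma A.1, every batch $Z$ with distortion at most $\rho$ satisfies
$$R(Z)\le g+W_2(\mu_Z,P_0)\le g+r. \tag{6}$$
Now take $Z=X+(r/g)\,CX$. Since $\|Z-X\|=r$, its distortion is at most $\rho$ by (4). Since $CZ=(1+r/g)\,CX$, we have $R(Z)=g+r$. Both inequalities in (6) are then equalities, so $Z$ is a maximizer with distortion exactly $\rho$. By (5), its diversity is the right side of (1). □

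*Proof of Theorem 2.5(a).* Each selected vector has squared norm at most $\sum_{i\le N}|\xi_i|^2$, so $\Pi_N$ has finite second moment. We have $\mathbb EP_{x_N}=P_0$ and $\mathbb Es_{x_N}^2=(1-1/N)s_0^2$. By convexity,
$$W_2(\bar\Pi_N,P_0)^2\le\mathbb E\big[W_2(\bar\Pi_{x_N,q_{x_N}},P_{x_N})^2\big]\le\eta_N(\rho)^2\,\mathbb Es_{x_N}^2=\rho^2s_0^2.\qquad\square$$

From now on, $(\xi_i)$ is a fixed sequence satisfying (3). Write $P_N=P_{x_N}$, $s_N=s_{x_N}$, and $\Delta_N=W_2(P_N,P_0)$. Let $h_N(y)$ be the $B$-th smallest of the numbers $|y-\xi_1|,\dots,|y-\xi_N|$, counted with multiplicity.

**Lemma A.2.** *The functions $h_N$ tend to zero pointwise on $E$, and in $L^2(\mu)$ for every probability measure $\mu$ on $E$ with finite second moment.*

*Proof of Lemma A.2.* For an open ball $U$ centered at $y\in E$, weak convergence gives $\liminf_NP_N(U)\ge P_0(U)>0$. Thus $U$ eventually contains $B$ pool entries, and $h_N(y)\to0$. Dominated convergence applies because $h_N(y)\le|y|+\max_{i\le B}|\xi_i|$. □

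*Proof of Theorem 2.5(b).* A *pool batch* is a batch $(\xi_{I_1},\dots,\xi_{I_B})$ with random distinct indices $I_j\le N$. For $t\ge0$, define
$$v(t)=\sup\{R(X):X\in E^B\text{ a.s.},\ W_2(\mu_X,P_0)\le t\},$$
$$v_N(t)=\sup\{R(Z):Z\text{ a pool batch},\ W_2(\mu_Z,P_N)\le t\}.$$
Put $r=\rho s_0$ and $r_N=\eta_N(\rho)s_N$. Since $s_P=\min_yW_2(P,\delta_y)$, we have $|s_N-s_0|\le\Delta_N\to0$. So $r_N\to r$, and we may assume $s_N>0$. Reordering a batch changes neither its average marginal nor $R$, so (5) gives
$$\mathrm{Div}^\star_E(\rho)=\frac{c_Bv(r)^2}{s_0^2},\qquad \mathrm{Div}^\star_{x_N}(\eta_N(\rho))=\frac{c_Bv_N(r_N)^2}{s_N^2}.$$
It remains to show that $v_N(r_N)\to v(r)$.

**Zero distortion.** Here $r_N=r=0$, and $v(0)=G(P_0)$ because $P_0(E)=1$. Lemma A.1 gives the upper bound
$$v_N(0)\le G(P_N)\le G(P_0)+\Delta_N.$$

For the lower bound, fix $k\ge B$ and let $A=\{\xi_1,\dots,\xi_k\}$. Label each index $i\le N$ with a point $a_i\in A$ nearest to $\xi_i$, and group the indices by label. Entries sufficiently close to $a\in A$ receive label $a$, and $h_N(a)\to0$. For large $N$, every group therefore has at least $B$ members. Put
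$$Q_N=\frac1N\sum_{i\le N}\delta_{a_i},\qquad e_N^2=\frac1N\sum_{i\le N}|\xi_i-a_i|^2,$$
so that $W_2(P_N,Q_N)\le e_N$.

Let $X$ be any batch with $\mu_X=Q_N$. Shuffle each group uniformly and independently of $X$, and let $I_j$ be the $j$-th member of the group labeled $X_j$. These indices are distinct, so $Z=(\xi_{I_j})_{j\le B}$ is a pool batch. If the group containing $i$ has $n$ members, then
$$\frac1B\sum_j\Pr(I_j=i)=\frac1B\sum_j\frac{\Pr(X_j=a_i)}{n}=\frac{Q_N(\{a_i\})}{n}=\frac1N.$$
Hence $\mu_Z=P_N$. Since $X_j=a_{I_j}$, also $\|Z-X\|=e_N$. Applying (4), taking the supremum over $X$, and using Lemma A.1 gives
$$v_N(0)\ge G(Q_N)-e_N\ge G(P_0)-\Delta_N-2e_N. \tag{7}$$

The function $\operatorname{dist}(\cdot,A)$ is 1-Lipschitz and at most $h_k$. Minkowski's inequality under couplings of $P_N$ and $P_0$ thus gives
$$e_N=\|\operatorname{dist}(\cdot,A)\|_{L^2(P_N)}\le\|h_k\|_{L^2(P_0)}+\Delta_N.$$
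Let $N\to\infty$ and then $k\to\infty$ in (7). Lemma A.2 yields $\liminf_Nv_N(0)\ge G(P_0)$.

**Positive distortion.** For $w=v$ or $w=v_N$, and all $t,u>0$,
$$w(u)\le\max\{1,u/t\}\,w(t). \tag{8}$$
For $u\le t$, this is monotonicity. For $u>t$, take a batch $X$ feasible for $w(u)$. Toss an independent coin, return $X$ with probability $(t/u)^2$, and otherwise return a batch feasible for $w(0)$. Independent draws from $P_0$ serve for $v$, and uniform draws without replacement serve for $v_N$. The mixture is feasible for $w(t)$ by convexity. By (5), its value of $R$ is at least $(t/u)R(X)$, which proves (8).

Every pool batch lies in $E^B$. The triangle inequality and (8) give the upper bound
$$v_N(r_N)\le v(r_N+\Delta_N)\le\max\Big\{1,\frac{r_N+\Delta_N}{r}\Big\}\,v(r)\longrightarrow v(r). \tag{9}$$

For the lower bound, fix $X$ feasible for $v(r)$. For $j=1,\dots,B$ in turn, let $I_j$ minimize $|\xi_i-X_j|$ over the unused indices $i\le N$, taking the least index in a tie. Fewer than $B$ indices have been used, so $|\xi_{I_j}-X_j|\le h_N(X_j)$. By Lemma A.2, the pool batch $Z=(\xi_{I_j})_{j\le B}$ satisfies
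$$\|Z-X\|\le\varepsilon_N:=\|h_N\|_{L^2(\mu_X)}\longrightarrow0.$$
By (4), $W_2(\mu_Z,P_N)\le r+\varepsilon_N+\Delta_N$ and $R(Z)\ge R(X)-\varepsilon_N$. Hence (8) gives
$$R(X)-\varepsilon_N\le v_N(r+\varepsilon_N+\Delta_N)\le\max\Big\{1,\frac{r+\varepsilon_N+\Delta_N}{r_N}\Big\}\,v_N(r_N). \tag{10}$$
The maximum tends to one, so $\liminf_Nv_N(r_N)\ge R(X)$. Taking the supremum over $X$ gives $\liminf_Nv_N(r_N)\ge v(r)$, which completes the proof. □
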